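\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mn}{mn}
\DeclareMathOperator{\av}{av}

\begin{document}
\title{A Sharp Threshold for Social Learning in a Changing World}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents on a network track a random walk. In every round each of them
forms the minimum variance unbiased linear combination of a private
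measurement and its neighbors' last estimates. Frongillo, Schoenebeck
and Tamuz proved that on the complete graph these \emph{best response}
dynamics converge exponentially fast to a unique steady state.

We prove the same conclusion on arbitrary directed graphs, under a
condition on the signals that is asymptotically optimal. Let $d$ be
the maximum degree, and let $\eta$ be the largest ratio of the standard
deviation of a measurement error to that of a step of the walk. As
$d\to\infty$ the threshold lies at $d\eta^6=4$. Below it, every network
converges to a unique steady state, at a rate that does not depend on
the number of agents. Above it, there are networks with several steady
states and with trajectories that do not converge.

On the complete graph no bound on the noise is needed, and we extend
the theorem to vector states with arbitrary linear dynamics and partial
observations. There, best response converges if and only if the pooled
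measurements make the system detectable.
\end{abstract}

\section{Introduction}

People who follow a moving quantity, such as a price, rely both on
their own observations and on the opinions of their peers. How much a
peer's opinion is worth depends on how that peer weighs the opinions of
others. The weights throughout a society therefore adjust to one
another, and a basic question is whether this adjustment settles down.

\subsection{Classical approaches and results}

In DeGroot's model \cite{DeGroot} both the state and the weights are
fixed, and the long run behavior is governed by the powers of a
stochastic matrix. A single observer of a moving state, who chooses its
weights optimally, runs a Kalman filter \cite{Kalman}, and the long run
behavior is governed by a Riccati equation. The best response model of
Frongillo, Schoenebeck and Tamuz \cite{FST} has a network, a moving
state and optimal weights. It leads to a nonlinear recursion for the
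whole covariance matrix of the agents' errors, which neither classical
theory covers.

\subsection{Informal statement of the model}

The state is a random walk whose steps have variance $\sigma^2$. In
each round agent $i$ measures it with an error of variance $\tau_i^2$,
and sees the estimates that it and its neighbors made one round
earlier. Knowing the covariances of these observations, it announces
their best unbiased linear combination. A \emph{steady state} is a
covariance matrix of errors that one round of this process leaves
unchanged.

\subsection{Informal statement of results}

The main theorem of \cite{FST} says that on the complete graph there is
one steady state, and that it attracts every initial condition
exponentially fast. That paper names general graphs as its long term
goal.

Let $\eta=\max_i\tau_i/\sigma$, and suppose that no agent observes more
than $d$ estimates. We show that the conclusion of \cite{FST} holds on
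every such network when $\eta^6\le(4-o(1))/d$, and that neither the
exponent $6$ nor the constant $4$ can be improved. The sufficient
conditions are explicit. For example, they cover every network with
$d\le100$ and $\tau_i\le0.4\,\sigma$, whatever its size.

The threshold has a simple explanation. Take $\sigma=1$, $\eta$ small
and $d$ large. Each of an agent's neighbors puts weight about $\eta^2$
on the past, so they all lag behind the state in the same direction.
The agent can reduce this lag by giving positive weight to the slightly
better informed neighbors and negative weight to the others. Because
of the measurement noise, it never pays to use weights of Euclidean
norm much above $\eta/2$. Their absolute values then sum to at most
about $\sqrt d\,\eta/2$. An inherited error is therefore multiplied in
each round by at most about $\sqrt d\,\eta^3/2$, and this factor equals
one when $d\eta^6=4$.

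We also strengthen the theorem on the complete graph itself. We let the
state be a vector with any linear dynamics, possibly unstable, of which
each agent measures only a part. Best response then converges exactly
when a central observer of all the measurements could keep its error
bounded.

\section{Previous work}

The model is that of \cite{FST}, and is a special case of a setting of
Acemoglu, Nedi\'c and Ozdaglar \cite{ANO}. The convergence proof in
\cite{FST} uses the fact that on the complete graph all agents extract
the same estimate from the previous round. This reduces the dynamics to
a rational map of one variable, whose derivative is bounded directly.

The closest later work is by Dasaratha, Golub and Hak \cite{DGH}, who
allow an autoregressive state and several periods of memory. They use
Brouwer's theorem to show that a steady state exists on every network,
and they prove uniqueness for a class of symmetric networks with equal
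signal precisions. They leave uniqueness on general networks open, and
report that numerically the covariance map is not in general a
contraction in the usual matrix norms. Their central insight is that
differences in the precision of its neighbors' signals let an agent
filter out old information. Our lower bound is built on this mechanism,
and we use Brouwer's theorem as they do, on smaller invariant sets.

Convergence results on general graphs are available when a designer
prescribes how neighbors' estimates are combined; see for instance
\cite{KM,SRJ}. These do not apply to best response, where the weights
on neighbors depend on the evolving cross-covariances.

Our upper bound compares two copies of the process that are driven by
the same noise, which is a standard device. For the complete graph we
use the idea that Riccati maps contract suitable metrics on positive
definite matrices. This idea is due to Bougerol \cite{Bougerol}; for
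Thompson's metric, which is the one we use, see \cite{LW,LL}.

\section{Notation and formal models}

Let $G=([n],E)$ be a directed graph. Agent $i$ observes the set
$\partial i=\{j:(i,j)\in E\}$, which always contains $i$. Its
\emph{degree} is $d_i=|\partial i|$.

\subsection{Best response}

The state and the measurements are
\[
 S(t)=S(t-1)+X(t-1),\qquad M_i(t)=S(t)+D_i(t).
\]
The variables $X(t)$ and $D_i(t)$ have mean zero and variances
$\sigma^2>0$ and $\tau_i^2>0$. They are independent of each other and
of the initial data $(S(0),Y_1(0),\dots,Y_n(0))$. The initial estimators
$Y_i(0)$ are unbiased, with errors of finite variance, and are
otherwise arbitrary. For $t\ge1$,
\[
 Y_i(t)=A_i(t)M_i(t)+\sum_{j\in\partial i}P_{ij}(t)Y_j(t-1),
\]
where the real coefficients sum to one and minimize $\Var[Y_i(t)-S(t)]$.
We write $e_i(t)=Y_i(t)-S(t)$, and $\C(t)$ for the covariance matrix of
these errors.

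\subsection{Vector states}\label{sec:vectormodel}

In the vector model $S(t)\in\R^k$, and
\[
 S(t)=FS(t-1)+X(t-1),\qquad M_i(t)=H_iS(t)+D_i(t).
\]
The matrices $F$ and $H_i$ are arbitrary, while $\Sigma=\Var X(t)$ and
$T_i=\Var D_i(t)$ are positive definite. The coefficients $A_i(t)$ and
$P_{ij}(t)$ are now matrices. They minimize the expected squared length
of $e_i(t)$ subject to the unbiasedness constraint
$A_iH_iF+\sum_jP_{ij}=F$. The system is \emph{detectable} if no complex
eigenvector of $F$ with eigenvalue of modulus at least one lies in
$\bigcap_i\ker H_i$. This model appears only in
Theorem~\ref{thm:vector} and Section~\ref{sec:complete}.

\subsection{Steady states}

In both models $\C(t+1)$ is a function of $\C(t)$. A \emph{steady
state} is a fixed point of this function. We call the dynamics
\emph{globally convergent} if there is exactly one steady state and
$\C(t)$ tends to it for all initial estimators.

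\section{Statement of the main results}

Let $d=\max_id_i$, $\eta=\max_i\tau_i/\sigma$ and
$\mu_i=d_i^{-1}\sum_{j\in\partial i}\tau_j^2/\sigma^2$. Define
\[
 \lambda_1=(1+5\eta)\Bigl(\eta^2+\tfrac12\sqrt d\,\eta^3\Bigr),\qquad
 \lambda_2=\max_i\sqrt{2\mu_i^2+2d_i\mu_i^3},\qquad
 \lambda=\min(\lambda_1,\lambda_2).
\]
The quantity $\lambda_1$ gives the sharp constant, while $\lambda_2$ is
more useful for moderate degrees.

\begin{theorem}\label{thm:upper}
Let $G$ be any directed graph. If $\lambda<1$, then best response
dynamics are globally convergent. The steady state $\C^*$ satisfies
\[
 |C_{ij}(t)-C^*_{ij}|\le4\sigma^2\eta^2\lambda^{t-2}
\]
for all initial estimators, all $i,j$ and all $t\ge2$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $K_0>4$. For every large enough $d$ there are a directed graph with
degrees at most $d$ and parameters $\tau_i\le(K_0/d)^{1/6}\sigma$ for
which best response dynamics have at least two steady states, and for
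which $\C(t)$ fails to converge from some initial estimators. Moreover,
$\max_i\tau_i/\min_i\tau_i\to1$ as $d\to\infty$.
\end{theorem}

If $\eta^6=K/d$ with $K<4$ fixed, then $\lambda_1\to\sqrt K/2<1$. Since
$\lambda_1$ increases with $\eta$ and $d$, the two theorems determine
the threshold.

\begin{corollary}\label{cor:threshold}
Let $\eta_*(d)$ be the supremum of the numbers $\eta$ such that best
response dynamics are globally convergent on all graphs with degrees at
most $d$, for all parameters with $\tau_i\le\eta\sigma$. Then
\[
 \lim_{d\to\infty}d\,\eta_*(d)^6=4 .
\]
\end{corollary}

The main theorem of \cite{FST} is the case $k=1$, $F=H_i=1$ of our last
result.

\begin{theorem}\label{thm:vector}
Consider the vector model on the complete graph. If the system is
detectable, then best response dynamics are globally convergent, and
the convergence is exponentially fast. Otherwise the error covariance
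of every agent is unbounded, for all initial estimators.
\end{theorem}

\section{Background results}\label{sec:background}

In the scalar model we rescale so that $\sigma=1$. We regard centered
random variables as vectors in $L^2$, with $\ip uv=\Cov[u,v]$ and
$|u|^2=\Var u$.

\subsection{Best response as a projection}

For a finite set of vectors, let $\mn$ denote the point of least norm
in its affine hull. If $z$ is this point, then every $p$ in the hull
satisfies
\begin{equation}\label{eq:pyth}
 \ip z{p-z}=0,\qquad |p|^2=|z|^2+|p-z|^2 .
\end{equation}
Put $z_i(t)=\mn\{e_j(t):j\in\partial i\}$. This is the error of the best
estimate of $S(t)$ that $i$ can form from its neighbors' estimates.

Abbreviate $z_i=z_i(t)$, $X=X(t)$ and $D_i=D_i(t+1)$. Coefficients $A$
and $P_j$ that sum to one give agent $i$ the error
\[
 AD_i+(1-A)(z_i-X)+\sum_{j\in\partial i}P_j\,(e_j(t)-z_i)
\]
at time $t+1$. By \eqref{eq:pyth} the last sum is orthogonal to the
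other terms, and for each $A$ the $P_j$ can be chosen to make it
vanish. Minimizing over $A$, we find that $e_i(t+1)$ equals
\begin{equation}\label{eq:e}
 e_i=a_iD_i+b_i(z_i-X),\qquad
 a_i=\frac{x_i}{x_i+\tau_i^2},\quad
 b_i=\frac{\tau_i^2}{x_i+\tau_i^2},\quad x_i=1+|z_i|^2 .
\end{equation}

A \emph{configuration} is any family $z=(z_i)_{i\in[n]}$ of vectors
orthogonal to $X,D_1,\dots,D_n$. Given a configuration, define the
$e_j$ by \eqref{eq:e} and let
\[
 \Phi_i(z)=\mn\{e_j:j\in\partial i\}.
\]
Then $z(t+1)=\Phi(z(t))$, with fresh variables $X$ and $D_j$ in each
round.

\begin{lemma}\label{lem:apriori}
Let $z$ be a configuration, and let $\bar e$ be the average of the
$e_j$ over $j\in\partial i$. Then
\[
 |\Phi_i(z)|\le|e_i|\le\tau_i,\qquad
 |\Phi_i(z)|^2\le|\bar e|^2\le\mu_i/d_i+\mu_i^2 .
\]
\end{lemma}
\begin{proof}
Both $e_i$ and $\bar e$ lie in the hull that defines $\Phi_i(z)$, and
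$|e_i|^2=a_i\tau_i^2$. The average of the orthogonal vectors $a_jD_j$
has squared norm at most $\mu_i/d_i$. It is orthogonal to the average
of the vectors $b_j(z_j-X)$, which have norms
$b_j\sqrt{x_j}\le\tau_j^2$.
\end{proof}

\subsection{Time evolution of the covariance matrix}\label{sec:gram}

If $\Z$ is the Gram matrix of $z$, then the Gram matrix of the vectors
\eqref{eq:e} is
\begin{equation}\label{eq:gram}
 C_{ij}=\delta_{ij}a_i^2\tau_i^2+b_ib_j(1+Z_{ij}).
\end{equation}
Since $a_i\ge1/(1+\tau_i^2)$, it is bounded below by a fixed positive
definite matrix. In the other direction, $\C(t)$ determines the Gram
matrix $\Z(t)$ of $z(t)$. It does so smoothly wherever it is positive
definite, since the weights in $z_i(t)$ are then
$\C_i^{-1}\ones/(\ones^\top\C_i^{-1}\ones)$, where $\C_i$ is the
submatrix indexed by $\partial i$.

It follows that $\Phi$ induces a continuous map on Gram matrices. It
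also follows that if $\C(t)$ converges, then $\Z(t)$ converges and the
limit of $\C(t)$ is a steady state.

\section{Convergence on general graphs}

\subsection{Sensitivity of a best response}

We show that $\Phi$ is a contraction when it acts on the errors
themselves. This avoids having to choose a norm on covariance matrices.

\begin{proposition}\label{prop:contract}
Let $z$ and $\tilde z$ be configurations whose entries have norm at
most $\eta$, and let $\Delta=\max_j|z_j-\tilde z_j|$. Define $e_i$ and
$\tilde e_i$ by \eqref{eq:e}, with the same $X$ and $D_i$. Then for
every $i$,
\[
 |e_i-\tilde e_i|\le\Delta,\qquad
 |\Phi_i(z)-\Phi_i(\tilde z)|\le\lambda\Delta .
\]
\end{proposition}
\begin{proof}
Let $\cO$ be the span of the entries of both configurations. Let
$\Pi_\cO$ and $\Pi_D$ be the orthogonal projections onto $\cO$ and onto
the span of the $D_j$, and put $\Pi=\Pi_\cO+\Pi_D$. Move along the
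segment between the two configurations in unit time. We write $z$ for
the moving point and use dots for derivatives, so that $|z_j|\le\eta$,
$\dot z_j\in\cO$ and $|\dot z_j|\le\Delta$. It suffices to bound the
derivatives of $e_i$ and $\Phi_i(z)$.

\medskip\noindent\textbf{The private update.}
Let $p_j=z_j-X-D_j$. Then $|p_j|^2=x_j+\tau_j^2$, and \eqref{eq:e}
becomes
\[
 e_j=D_j+\tau_j^2\,p_j/|p_j|^2 .
\]
This is an inversion in a sphere, so its derivative is a multiple of a
reflection:
\begin{equation}\label{eq:reflect}
 \dot e_j=b_jR_j\dot z_j,\qquad
 R_jv=v-2\ip v{p_j}\,p_j/|p_j|^2 .
\end{equation}
In particular $|\dot e_j|\le b_j\Delta\le\Delta$, which is the first
claim. We will also use that $b_j/(a_j\tau_j)=\tau_j/x_j\le\tau_j$.

\medskip\noindent\textbf{The social update.}
Fix $i$, and let all sums range over $\partial i$. Write
$\zeta=\Phi_i(z)=\sum q_je_j$ with $\sum q_j=1$. The weights are smooth
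by Section~\ref{sec:gram}. Let $\mathcal V=\{\sum c_je_j:\sum c_j=0\}$.
We bound separately the components of
$\dot\zeta=\sum\dot q_je_j+\sum q_j\dot e_j$ orthogonal to $\mathcal V$
and in $\mathcal V$.

The sum $\sum\dot q_je_j$ lies in $\mathcal V$. By Cauchy--Schwarz, the
component orthogonal to $\mathcal V$ therefore has squared norm at most
\[
 \Bigl(\Delta\sum|q_j|b_j\Bigr)^2
 \le\Delta^2\sum q_j^2a_j^2\tau_j^2\,\sum\tau_j^2
 =\Delta^2\,|\Pi_D\zeta|^2\sum\tau_j^2 .
\]
For the other component, fix numbers $c_j$ with sum zero and let
$v=\sum c_je_j$. Along the whole segment $\ip\zeta v=0$.
Differentiating this identity and using \eqref{eq:reflect} gives
\[
 |\ip{\dot\zeta}v|
 =\Bigl|\sum c_jb_j\ip{R_j\zeta}{\dot z_j}\Bigr|
 \le\Delta\Bigl(\sum c_j^2a_j^2\tau_j^2\Bigr)^{1/2}
 \Bigl(\sum\tau_j^2\,|\Pi_\cO R_j\zeta|^2\Bigr)^{1/2}.
\]
The first square root is $|\Pi_Dv|\le|v|$. Adding the two components,
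we obtain
\begin{equation}\label{eq:key}
 |\dot\zeta|^2\le\Delta^2\sum\tau_j^2\,\omega_j^2,\qquad
 \omega_j^2=|\Pi_D\zeta|^2+|\Pi_\cO R_j\zeta|^2 .
\end{equation}

\medskip\noindent\textbf{The bound $\lambda_2$.}
Lemma~\ref{lem:apriori} gives
$\omega_j^2\le2|\zeta|^2\le2(\mu_i/d_i+\mu_i^2)$. Since
$\sum\tau_j^2=d_i\mu_i$, we get $|\dot\zeta|\le\lambda_2\Delta$.

\medskip\noindent\textbf{The bound $\lambda_1$.}
We have $|\Pi_\cO p_j|=|z_j|\le\eta$ and $|p_j|\ge1$, so
\[
 \omega_j=|\Pi_D\zeta+\Pi_\cO R_j\zeta|\le|\Pi\zeta|+2\eta|\zeta| .
\]
Let $\bar e$ be as in Lemma~\ref{lem:apriori}. By \eqref{eq:pyth},
$\ip\zeta{\bar e-\zeta}=0$, which says that
$|\zeta-\bar e/2|=|\bar e|/2$. Hence
$|\Pi\zeta|\le\frac12|\Pi\bar e|+\frac12|\bar e|$. From \eqref{eq:e} and
Lemma~\ref{lem:apriori},
\[
 |\Pi\bar e|\le\eta/\sqrt{d_i}+\eta^3,\qquad
 |\zeta|\le|\bar e|\le\eta/\sqrt{d_i}+\eta^2 .
\]
Substituting in \eqref{eq:key},
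\begin{align*}
 |\dot\zeta|
 &\le\Delta\sqrt{d_i}\,\eta\left[
   \tfrac12\Bigl(\frac\eta{\sqrt{d_i}}+\eta^3\Bigr)
   +\bigl(\tfrac12+2\eta\bigr)\Bigl(\frac\eta{\sqrt{d_i}}+\eta^2\Bigr)\right]\\
 &=\Delta\Bigl[(1+2\eta)\eta^2+\tfrac12(1+5\eta)\sqrt{d_i}\,\eta^3\Bigr]
 \le\lambda_1\Delta.\qedhere
\end{align*}
\end{proof}

\subsection{Convergence to a unique steady state}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run the process from two initial conditions on one probability space,
with the same steps and measurement errors. By Lemma~\ref{lem:apriori},
in both copies $|z_i(t)|\le\eta$ and $|e_i(t)|\le\eta$ for $t\ge1$.
Proposition~\ref{prop:contract} gives
$|z_i(t)-\tilde z_i(t)|\le2\eta\lambda^{t-1}$ for $t\ge1$, and then
$|e_i(t)-\tilde e_i(t)|\le2\eta\lambda^{t-2}$ for $t\ge2$. Therefore
\begin{equation}\label{eq:forget}
 |C_{ij}(t)-\tilde C_{ij}(t)|\le4\eta^2\lambda^{t-2}.
\end{equation}
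If we choose $\tilde\C(0)=\C(t')$, then $\tilde\C(t)=\C(t+t')$. So
$\C(t)$ is a Cauchy sequence. By Section~\ref{sec:gram} its limit $\C^*$
is a steady state. Now apply \eqref{eq:forget} with $\tilde\C(0)=\C^*$
and an arbitrary $\C(0)$. This gives the stated bound, and shows that
there is no other steady state.
\end{proof}

The proof also covers the state $S(t)=\rho S(t-1)+X(t-1)$ with
$0<|\rho|\le1$. The only change is that $z_i$ is replaced by $\rho z_i$
in \eqref{eq:e}, so that $\lambda$ is replaced by $|\rho|\lambda$. Thus
the model of \cite{DGH} with one period of memory has a unique
stationary linear equilibrium on every network with $|\rho|\lambda<1$.

\section{Sharpness of the threshold}

We build a ring of layers, along which a common error is passed. The
size of this error is measured by a number $r$. All layers but one
transform $r$ approximately by the function $f$ below, and the
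remaining layer transforms it approximately by $\varphi$:
\begin{equation}\label{eq:fphi}
 f(r)=\frac{Kr}{(2+r)^2},\qquad \varphi(r)=\frac{Kr^2}{16(2+r)^2}.
\end{equation}
Here $K$ is close to $d\eta^6$. When $K>4$ we have $f'(0)>1$, and a long
ring sustains a sizeable error. Since $\varphi$ is quadratic at zero,
the same ring keeps a small error small.

\subsection{The network}

Fix $4<K<16$ and an integer $L\ge1$. Let $m$ be a large multiple of
four, and let $\eps=(K/m)^{1/3}$. Asymptotic notation refers to
$m\to\infty$, and is uniform over the agents and configurations
considered. For vectors it refers to the norm. We write $\av$ for an
average over $[m]$, and $\|c\|^2=\av(c_w^2)$ for $c\in\R^m$.

Choose $s,\hat s\in\{\pm1\}^m$ so that the pair $(s_w,\hat s_w)$ takes
each of its four values $m/4$ times. The agents are the triples
$(\ell,y,w)$, where $y,w\in[m]$ and the \emph{layer}
$\ell\in\{0,\dots,L\}$ is read modulo $L+1$. The \emph{block}
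$(\ell,y)$ consists of the $m$ agents $(\ell,y,\cdot)$. Agent
$(\ell,y,w)$ observes itself and the block $(\ell-1,w)$, as in a de
Bruijn graph. All degrees equal $m+1$.

Put $h^0=\hat s$, and $h^\ell=s$ for $1\le\ell\le L$. Each block
$(\ell,y)$ has a \emph{key} $h\in\{s,\hat s\}$. The key is $h^\ell$,
except that the blocks $(L,y)$ with $\hat s_y=-1$ have key $\hat s$. In
a block $(\ell,y)$ with key $h$ we set
\begin{equation}\label{eq:tau}
 \tau_{\ell,y,w}^2=\eps-K^{-1/2}\eps^2s_yh_w .
\end{equation}

For a configuration $z$ write $u=z/\eps$, and define
\[
 g_\ell=\av_w\bigl(h^\ell_w\,u_{\ell,1,w}\bigr),\qquad r_\ell=K|g_\ell|^2 .
\]
We call $r_\ell$ the \emph{load} of layer $\ell$. We call $z$
\emph{regular} if, for all values of the indices,
\begin{enumerate}
\item[(R1)] $|u_{\ell,y,w}|\le2$;
\item[(R2)] $|u_{\ell,y,w}-u_{\ell,1,w}|\le\eps^{1/3}$;
\item[(R3)] $|\ip{u_{\ell,1,w}-u_{\ell,1,w'}}{g_\ell}|\le\eps^{1/7}$
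 whenever $h^\ell_w=h^\ell_{w'}$;
\item[(R4)] $|\av_w(\hat s_wu_{L,1,w})|\le\eps^{1/7}$.
\end{enumerate}
After the norms are squared, these conditions are linear inequalities
in the Gram matrix $\Z$. The loads are linear in $\Z$ as well.

\subsection{One round of best response}

In this subsection $z$ is regular, $m$ is large, and $u'=\Phi(z)/\eps$.
Lemma~\ref{lem:apriori} gives $|u_i'|\le1+o(1)$, so $u'$ satisfies (R1).
Let
\[
 \zeta_{\ell,y}=\mn\{e_{\ell,y,w}:w\in[m]\}.
\]
We first check that an agent's own previous estimate hardly matters to
it.

\begin{lemma}\label{lem:self}
If agent $i$ observes the block $(\ell,y)$, then
$u_i'=\zeta_{\ell,y}/\eps+O(\eps^{1/2})$.
\end{lemma}
\begin{proof}
Write $z'=\Phi_i(z)=\sum_jq_je_j$. By \eqref{eq:pyth} and \eqref{eq:e},
\[
 |z'|^2=\ip{z'}{e_i}=q_ia_i^2\tau_i^2+b_i\ip{z'}{z_i-X}.
\]
Here $|z'|$ and $b_i$ are $O(\eps)$, and $a_i^2\tau_i^2=\eps(1+o(1))$.
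Hence $q_i=O(\eps)$. Let $j$ be any member of the block. The vector
$z'+q_i(e_j-e_i)$ lies in the affine hull of the block's errors, at
distance $O(\eps^{3/2})$ from $z'$. By \eqref{eq:pyth}, the point of
that hull closest to $z'$ is $\zeta_{\ell,y}$.
\end{proof}

\begin{lemma}\label{lem:block}
Fix a layer $\ell$ and a key $h$ that occurs in it. Put
$g=\av_w(h_wu_{\ell,1,w})$ and $r=K|g|^2$. There are a number $\beta$
and a vector $v$ in the span of the configuration such that every block
$(\ell,y)$ with key $h$ satisfies
\[
 \zeta_{\ell,y}/\eps=-\beta X+s_yv+\xi_y+O(\eps^{1/6}),
\]
where $\xi_y$ lies in the span of the $D_{\ell,y,w}$, $w\in[m]$. Each of
$|\beta|$, $|v|$ and $|\xi_y|$ is at most one, and
\[
 \beta=1-\frac1{2+r}+o(1),\qquad |v|^2=\frac r{(2+r)^2}+o(1).
\]
\end{lemma}
\begin{proof}
Fix such a block and index its members by $w$. Write
$u_w=u_{\ell,1,w}$. By (R1), $x_w=1+O(\eps^2)$. So \eqref{eq:e} and
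\eqref{eq:tau} give
\[
 a_w\tau_w=\sqrt\eps\,(1+O(\eps)),\qquad
 b_w=\frac\eps{1+\eps}-K^{-1/2}\eps^2s_yh_w+O(\eps^3).
\]
Divided by $\eps$, the points of the block's affine hull are
\[
 \tilde\Lambda_y(c)=\eps^{-1}\av(e_w)+s_y\sqrt K\,\eps^{-2}\av(c_we_w),
 \qquad c\in\R^m,\quad\av(c_w)=0 .
\]
Since $m\eps^3=K$, the first term is $-X+O(\eps)$. In the second term
the constant part of $b_w$ contributes nothing to the coefficient of
$X$, because $\av(c_w)=0$. Using (R2) to replace $u_{\ell,y,w}$ by
$u_w$, we get
\begin{equation}\label{eq:approx}
 \tilde\Lambda_y(c)=\Lambda_y(c)+O\bigl(\eps^{1/3}(1+\|c\|)\bigr),
\end{equation}
where
\[
 \Lambda_y(c)=\bigl(\av(c_wh_w)-1\bigr)X+s_y\sqrt K\av(c_wu_w)
 +\frac{s_y}{\sqrt m}\sum_wc_w\frac{D_w}{\tau_w}.
\]
The three terms are orthogonal, so $|\Lambda_y(c)|^2$ equals
\[
 Q(c)=\bigl(1-\av(c_wh_w)\bigr)^2+K|\av(c_wu_w)|^2+\|c\|^2,
\]
which does not depend on $y$. Let $c^*$ minimize $Q$ subject to
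$\av(c_w)=0$. Define $\beta=1-\av(c^*_wh_w)$ and
$v=\sqrt K\av(c^*_wu_w)$, and let $\xi_y$ be the third term of
$\Lambda_y(c^*)$. As $Q(c^*)\le Q(0)=1$, each of $|\beta|$, $|v|$ and
$|\xi_y|=\|c^*\|$ is at most one.

Let $\tilde c$ minimize $|\tilde\Lambda_y|$, so that
$\zeta_{\ell,y}/\eps=\tilde\Lambda_y(\tilde c)$. Comparing $\tilde c$
with $0$ and using \eqref{eq:approx}, we find
\[
 \|\tilde c\|\le|\Lambda_y(\tilde c)|
 \le1+O\bigl(\eps^{1/3}(1+\|\tilde c\|)\bigr),
\]
so $\|\tilde c\|=O(1)$. Comparing $\tilde c$ with $c^*$ now gives
$Q(\tilde c)\le Q(c^*)+O(\eps^{1/3})$. By \eqref{eq:pyth},
$|\Lambda_y(\tilde c)-\Lambda_y(c^*)|^2=O(\eps^{1/3})$. Together with
\eqref{eq:approx}, this proves the expansion of $\zeta_{\ell,y}$.

It remains to locate $c^*$. Write $c^*=\alpha h+c^\circ$, where
$c^\circ$ sums to zero on each of the sets $\{h_w=1\}$ and $\{h_w=-1\}$.
Then $\alpha^2+\|c^\circ\|^2\le1$. On each of these sets $\ip{u_w}g$ is
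constant up to $O(\eps^{1/7})$. This is (R3) if $h=h^\ell$, and it
follows from (R1) and (R4) if $\ell=L$ and $h=\hat s$. Hence
$\ip{\av(c_w^\circ u_w)}g=o(1)$, and
\begin{align*}
 Q(c^*)&\ge(1-\alpha)^2+(1+r)\alpha^2+\|c^\circ\|^2-o(1)\\
 &=\frac{1+r}{2+r}+(2+r)\Bigl(\alpha-\frac1{2+r}\Bigr)^2
   +\|c^\circ\|^2-o(1).
\end{align*}
On the other hand $Q(h/(2+r))=(1+r)/(2+r)$. It follows that
$\alpha=1/(2+r)+o(1)$ and $\|c^\circ\|=o(1)$. Since $\beta=1-\alpha$ and
$v=\sqrt K\alpha g+o(1)$, the proof is complete.
\end{proof}

\begin{proposition}\label{prop:step}
For large $m$, if $z$ is regular then so is $\Phi(z)$. The loads of
$\Phi(z)$ are
\[
 r'_{\ell+1}=f(r_\ell)+o(1)\quad(0\le\ell<L),\qquad
 r'_0=\varphi(r_L)+o(1).
\]
\end{proposition}
\begin{proof}
We have already checked (R1). The two agents compared in (R2) observe
the same block, so (R2) follows from Lemma~\ref{lem:self}. The vectors
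$\xi_y$ of different blocks are orthogonal to each other, to $X$ and to
the configuration. In particular every signed average of them is
$O(m^{-1/2})$.

Let $\ell<L$. All blocks of layer $\ell$ have key $h^\ell$, so the two
lemmas give
\[
 u'_{\ell+1,1,y}=-\beta X+s_yv+\xi_y+O(\eps^{1/6}),\qquad
 K|v|^2=f(r_\ell)+o(1).
\]
Since $h^{\ell+1}=s$, we get $g'_{\ell+1}=v+O(\eps^{1/6})$, and hence the
formula for $r'_{\ell+1}$. Moreover
$\ip{u'_{\ell+1,1,y}}{g'_{\ell+1}}=s_y|v|^2+O(\eps^{1/6})$, which gives
(R3) in layer $\ell+1$. Since $\av(\hat s_y)=\av(\hat s_ys_y)=0$, we have
$\av_y(\hat s_yu'_{\ell+1,1,y})=O(\eps^{1/6})$. For $\ell=L-1$ this
gives (R4).

Now let $\ell=L$. With $\pm$ denoting the sign of $\hat s_y$,
\[
 u'_{0,1,y}=-\beta_\pm X+s_yv_\pm+\xi_y+O(\eps^{1/6}).
\]
Here $\beta_+=1-1/(2+r_L)+o(1)$, while $\beta_-=\frac12+o(1)$ by (R4).
The signs $s_y$ are balanced on each level set of $\hat s=h^0$, so
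\[
 g_0'=-\tfrac12(\beta_+-\beta_-)X+O(\eps^{1/6}),\qquad
 \beta_+-\beta_-=\frac{r_L}{2(2+r_L)}+o(1).
\]
This gives the formula for $r_0'$. Finally,
$\ip{u'_{0,1,y}}{g_0'}=\frac12\beta_\pm(\beta_+-\beta_-)+O(\eps^{1/6})$,
which gives (R3) in layer $0$.
\end{proof}

\subsection{Multiple steady states and non-convergence}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $4<K<\min(K_0,16)$, and let $m$ be the largest multiple of four
below $d$. For large $d$, the variances \eqref{eq:tau} meet the
requirements of the theorem.

\medskip\noindent\textbf{The length of the ring.}
The functions $f$ and $\varphi$ are strictly increasing on $[0,2]$, and
are at most $K/8<2$ there. Let $r^*=\sqrt K-2\in(0,2)$. Then $f(r)>r$ on
$(0,r^*)$ and $f(r)<r$ on $(r^*,2]$. So the iterates $f^L(r)$ tend to
$r^*$ for every $r\in(0,2]$.

Put $p_0^+=\varphi(r^*)/2$, and choose $L\ge1$ with
$\varphi(f^L(p_0^+))>p_0^+$. As $p\to0$ we have
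$\varphi(f^L(p))=O(p^2)$, so there is $p_0^-\in(0,p_0^+)$ with
$\varphi(f^L(p_0^-))<p_0^-$. For $\gamma>0$ and $\ell<L$ define
\[
 p^-_{\ell+1}=f(p^-_\ell)+\gamma,\qquad p^+_{\ell+1}=f(p^+_\ell)-\gamma .
\]
By continuity we can fix $\gamma$ so small that
$0<p_\ell^-<p_\ell^+<2$ for all $\ell$, and
\[
 \varphi(p_L^-)+\gamma\le p_0^-,\qquad
 \varphi(p_L^+)-\gamma\ge p_0^+,\qquad K/8+\gamma\le2 .
\]
These choices depend only on $K$. Take $d$ so large that
Proposition~\ref{prop:step} holds with errors smaller than $\gamma$.

Call layer $\ell$ \emph{low} if $r_\ell\le p_\ell^-$, and \emph{high} if
$p_\ell^+\le r_\ell\le2$. If layer $\ell$ is low in a regular
configuration $z$, then layer $\ell+1$ is low in $\Phi(z)$. The same
holds for high layers.

Every pattern of low and high layers occurs. Indeed, given numbers
$r_\ell\in[0,2]$ and a unit vector $\chi$ orthogonal to the fresh noise,
put $u_{\ell,y,w}=h^\ell_w\sqrt{r_\ell/K}\,\chi$. This configuration is
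regular and has loads $r_\ell$. Moreover, every configuration $z$ yields
initial estimators. We realize the vectors \eqref{eq:e} as centered
Gaussians independent of $S(0)$ and of all later noise, and add them to
$S(0)$. Then $z(0)=\Phi(z)$.

\medskip\noindent\textbf{Two steady states.}
Consider the Gram matrices of the regular configurations in which all
layers are low. They form a nonempty subset of the positive
semidefinite cone, cut out by weak linear inequalities and bounded by
(R1). This set is compact and convex, and $\Phi$ maps it continuously
into itself. By Brouwer's theorem it contains a fixed point $\Z^-$. In
the same way there is a fixed point $\Z^+\ne\Z^-$ in which all layers
are high. Through \eqref{eq:gram} each of them gives a steady state.
The two steady states differ, because $\C(t)$ determines $\Z(t)$.

\medskip\noindent\textbf{A trajectory that does not converge.}
Start from a regular configuration with one high layer and $L$ low
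layers. The high layer moves around the ring forever. So the load of
layer $0$ is at least $p_0^+$ infinitely often, and at most $p_0^-$
infinitely often. Thus $\Z(t)$ does not converge, and by
Section~\ref{sec:gram} neither does $\C(t)$.
\end{proof}

\section{Complete graph case}\label{sec:complete}

We turn to the vector model of Section~\ref{sec:vectormodel}, and write
$\preceq$ for the positive semidefinite order.

\subsection{A recursion for the common prediction}

Given centered random vectors $w_1,\dots,w_n$ in $\R^k$, define their
\emph{fusion} to be the residual of $w_1$ after linear regression on
all the differences $w_i-w_j$. It is the unique random vector of the
form $\sum_jW_jw_j$, with $\sum_jW_j=I$, that is uncorrelated with these
differences. Its covariance is the smallest among all vectors of this
form.

Let $z(t)$ be the fusion of $e_1(t),\dots,e_n(t)$, and put
\[
 B(t)=\Var z(t),\qquad V(t)=FB(t)F^\top+\Sigma,\qquad\Omega(t)=V(t)^{-1}.
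\]
Also let $J_i=H_i^\top T_i^{-1}H_i$ and $J=\sum_iJ_i$. We drop the
argument $t$, and use primes for time $t+1$. Unbiased coefficients $A$
and $P_j$ give agent $i$ the error
\[
 AD_i+(I-AH_i)(Fz-X)+\sum_jP_j(e_j-z).
\]
As in Section~\ref{sec:background}, the last sum is uncorrelated with
the other terms and can be made to vanish. The optimal $A$ is then the
Kalman gain $(\Omega+J_i)^{-1}H_i^\top T_i^{-1}$. Hence
\begin{equation}\label{eq:info}
 (\Omega+J_i)\,e_i'=w+v_i,\qquad
 w=\Omega(Fz-X),\quad v_i=H_i^\top T_i^{-1}D_i .
\end{equation}
The vectors $w,v_1,\dots,v_n$ are uncorrelated, with covariances
$\Omega,J_1,\dots,J_n$. In particular $\C(t+1)$ is a smooth function of
$V(t)$.

Let $\bar v$ be the fusion of the $v_i$, and let $\Gamma=\Var\bar v$.
This matrix does not depend on $t$. Comparison with the plain average
of the $v_i$ shows that $\Gamma\preceq J/n^2$, and so
\begin{equation}\label{eq:J0}
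 J_0:=J-(n-1)^2\Gamma\succeq\frac{2n-1}{n^2}\,J .
\end{equation}
The next lemma is a matrix version of the scalar recursion of
\cite{FST}, arranged so that every term is positive semidefinite.

\begin{lemma}\label{lem:riccati}
$(B')^{-1}=\Omega+J_0+(n-1)^2\,\Gamma(\Omega+\Gamma)^{-1}\Gamma
\preceq\Omega+J$.
\end{lemma}
\begin{proof}
A hat will denote linear regression on $e_1',\dots,e_n'$, or
equivalently on the vectors $w+v_i$. Let $U=w+\sum_iv_i$, and write
$\hat U=\sum_iW_ie_i'$. By \eqref{eq:info},
$\Cov[e_i',\hat U]=\Cov[e_i',U]=I$ for every $i$. It follows that
$\Var\hat U$ is invertible, that it equals $\sum_iW_i$, and that
$\hat U$ is uncorrelated with each $e_i'-e_j'$. Therefore
$z'=(\Var\hat U)^{-1}\hat U$ and $(B')^{-1}=\Var\hat U$.

Since $U=\sum_i(w+v_i)-(n-1)w$, we have $U-\hat U=-(n-1)(w-\hat w)$.
Thus
\[
 \Var\hat U=\Omega+J-(n-1)^2\Var[w-\hat w]\preceq\Omega+J .
\]
Regressing on the $w+v_i$ is the same as regressing on $w+\bar v$ and
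the differences $v_i-v_j$. These differences are uncorrelated with both
$w$ and $\bar v$. Hence
\[
 \Var[w-\hat w]=\Omega-\Omega(\Omega+\Gamma)^{-1}\Omega
 =\Gamma-\Gamma(\Omega+\Gamma)^{-1}\Gamma ,
\]
and the formula follows.
\end{proof}

\subsection{Convergence and detectability}

\begin{proof}[Proof of Theorem~\ref{thm:vector}]
We will twice use the following observation. If a trajectory $V(t)$ is
bounded, then there is $\kappa\in(0,1)$ such that
\begin{equation}\label{eq:kappa}
 FB(t)F^\top=V(t)-\Sigma\preceq\kappa V(t)\qquad\text{for all }t.
\end{equation}

\medskip\noindent\textbf{Boundedness.}
Suppose that the system is detectable. By \eqref{eq:J0},
$\ker J_0\subseteq\bigcap_i\ker H_i$. So no eigenvector of $F$ with
eigenvalue of modulus at least one lies in $\ker J_0^{1/2}$. By the
standard characterization of detectability \cite{AM}, there is then a
matrix $N$ such that $F_0=F-NJ_0^{1/2}$ has spectral radius less than
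one. Lemma~\ref{lem:riccati} gives
\[
 V'\preceq F(\Omega+J_0)^{-1}F^\top+\Sigma
 \preceq F_0VF_0^\top+NN^\top+\Sigma .
\]
The second inequality holds because, on completing the square, the
middle expression is the minimum of the last one over all $N$. Hence
every trajectory $V(t)$ is bounded.

\medskip\noindent\textbf{Contraction.}
Take two trajectories $V(t)$ and $\tilde V(t)$, and a $\kappa$ for which
both satisfy \eqref{eq:kappa}. For $\alpha\ge1$, call two positive
semidefinite matrices \emph{$\alpha$-close} if each is at most $\alpha$
times the other. This relation is preserved by inversion, by sums, and
by congruence with a fixed matrix, and every such matrix is
$\alpha$-close to itself. So if $V$ and $\tilde V$ are $\alpha$-close,
then by Lemma~\ref{lem:riccati} so are $B'$ and $\tilde B'$. It follows
that
\[
 V'\preceq\tilde V'+(\alpha-1)F\tilde B'F^\top
 \preceq\bigl(1+\kappa(\alpha-1)\bigr)\tilde V',
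\]
and the same holds with the trajectories exchanged. Thus $V(t)$ and
$\tilde V(t)$ are $(1+O(\kappa^t))$-close. As they are bounded, their
difference is $O(\kappa^t)$.

Taking $\tilde V(t)=V(t+1)$ shows that $V(t)$ converges exponentially
fast, and by continuity the limit is a fixed point of the recursion.
Taking an arbitrary second trajectory shows that the limit does not
depend on the initial estimators. By \eqref{eq:info}, $\C(t)$ converges
exponentially fast to a steady state that does not depend on them
either. This steady state is therefore unique.

\medskip\noindent\textbf{Necessity.}
Suppose that $Fx=\nu x$ and $Jx=0$, with $x\ne0$ and $|\nu|\ge1$.
Suppose also that $\Var e_i(t)$ is bounded for some $i$. Since
$B(t)\preceq\Var e_i(t)$, the sequence $V(t)$ is bounded, and
\eqref{eq:kappa} holds. It says that $(\Omega')^{1/2}F(B')^{1/2}$ has
operator norm at most $\sqrt\kappa$. Passing to the transpose and using
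Lemma~\ref{lem:riccati},
\[
 F^\top\Omega'F\preceq\kappa(B')^{-1}\preceq\kappa(\Omega+J).
\]
Evaluating at $x$ gives $x^*\Omega'x\le\kappa\,x^*\Omega x$. So
$x^*\Omega(t)x\to0$, which contradicts the boundedness of $V(t)$.
\end{proof}

\section{Conclusion}

Best response settles into a unique steady state on every network,
provided that the measurement noise is not too large compared with the
drift. The admissible ratio of standard deviations decays only as
$(4/d)^{1/6}$. Beyond this point the negative weights that agents use
to cancel their neighbors' lag can amplify old errors enough to
preserve the influence of the initial conditions forever. On the
complete graph this cannot happen, in any dimension.

The threshold is a worst case statement, and many networks converge far
above it. The networks of Theorem~\ref{thm:lower} are directed, and
their signal precisions differ slightly. Theorem~\ref{thm:upper} applies
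in particular to undirected graphs and to exactly equal precisions, but
we have not determined the thresholds for these two classes.

\end{document}
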